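# INTERVAL LYAPUNOV INEQUALITIES AND STABILITY OF INTERVAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that if an $n\times n$ interval matrix contains an unstable matrix (one whose Lyapunov inequality has no solution), then it contains an unstable matrix of a staircase form, with at most $n$ entries off the endpoints of their intervals. For $n\ge 8$ this number cannot be reduced. We also prove that checking Hurwitz or Schur stability of a rational interval matrix is complete for the universal theory of the reals.

## 1 Introduction

The subject of this paper is the interval linear matrix inequality

$$(A^I)^TX+XA^I\prec 0,\qquad X\succ 0, \tag{1}$$

where $A^I=\{A;\ \underline A\le A\le \overline A\}$ is a real $n\times n$ interval matrix and the unknown $X$ is symmetric. The notation (1) stands for the Lyapunov inequalities

$$A^TX+XA\prec 0,\qquad X\succ 0 \tag{2}$$

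with $A\in A^I$. As is well known, (2) is solvable if and only if $A$ is (Hurwitz) *stable*, i.e., all its eigenvalues have negative real parts. All other matrices are called *unstable*. *Schur* stability means that all eigenvalues lie in the open unit disc. In the terminology of Rohn and Kreslová [17],

1. (1) is *weakly solvable* if each of the inequalities (2) has a solution, in which case $A^I$ is called stable;

2. (1) is *strongly solvable* if one matrix $X$ solves all of them.

For linear interval inequalities it is shown in [17] that the two properties coincide and are decided by one linear system. It is also shown there that an unsolvable instance, if there is one, can be found in a staircase form. For (1) the two properties differ, and weak solvability is the classical problem of robust stability. Kharitonov's theorem on interval polynomials [10] started a search for a small family of test matrices for this problem. Neither the vertices [6] nor the edges [5] of $A^I$ suffice, and the problem is co-NP-hard [13]. To our knowledge, it has remained open how large a test family must be, and what the exact complexity is.

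We address both questions. Theorem 1 shows that the staircase form survives: it suffices to test $2^{O(n\log n)}$ faces of $A^I$, of dimension at most $n$. Theorem 2 shows that for Hurwitz stability and $n\ge8$, both the dimension $n$ and the order $n\log n$ of the exponent are best possible. Theorem 3 shows that within a single such face, the unstable matrices can reproduce the solution set of any system of polynomial equations in a box. It follows that checking stability for rational data is $\forall\mathbb R$-complete (Theorem 4). Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to real solvability of polynomial equations and inequalities, and $\forall\mathbb R$ consists of their complements [18]. Thus, unless $\mathrm{NP}=\exists\mathbb R$, instability has no certificates verifiable in polynomial time. Earlier work is discussed in the concluding remarks.

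## 2 The results

We write $\mathrm i$ for the imaginary unit, $e_j$ for the $j$-th unit vector and $\sigma_{\min}$ for the least singular value. Let us call $A\in A^I$ a *staircase matrix* if there are signs $y_i,z_j\in\{-1,1\}$, pairwise distinct real numbers $s_1,\dots,s_n$ and pairwise distinct real numbers $t_1,\dots,t_n$ such that

$$A_{ij}\begin{cases}=\overline A_{ij}&\text{for } y_iz_j(s_i-t_j)>0,\\ \in[\underline A_{ij},\overline A_{ij}]&\text{for } s_i=t_j,\\ =\underline A_{ij}&\text{for } y_iz_j(s_i-t_j)<0.\end{cases} \tag{3}$$

Each row and each column of such a matrix has at most one entry off the endpoints. We may take $s_i,t_j\in\{1,\dots,2n\}$. Hence the staircase matrices form a compact set, the union of at most $(4n)^{2n}$ faces of $A^I$ of dimension at most $n$.

**Proposition.** *Let $N$ be a complex matrix such that $N-A$ is nonsingular for each $A\in A^I$. Then the minimum of $\sigma_{\min}(N-A)$ over $A^I$ is attained at a staircase matrix.*

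*Proof.* Assume first that $\underline A_{ij}<\overline A_{ij}$ for all $i,j$. Let $A$ be a minimizer and $\sigma>0$ the minimum. Choose unit vectors $x,u$ with

$$(N-A)x=\sigma u,\qquad u^*(N-A)=\sigma x^*.$$

Call a real matrix $E$ *admissible* if $A+\varepsilon E\in A^I$ for small $\varepsilon>0$. For such an $E$ the matrix $B=N-A-\varepsilon E$ satisfies $\sigma_{\min}(B)\ge\sigma$. In particular $\|\sigma u-\varepsilon Ex\|\ge\sigma$, which gives

$$\operatorname{Re}u^*Ex\le 0. \tag{4}$$

If $Ex=0$, then $Bx=\sigma u$, so $x$ minimizes $\|Bx\|$ on the unit sphere and $B^*Bx=\sigma^2x$. Hence $u^*B=\sigma x^*$, i.e., $u^*E=0$. The converse follows by considering $B^*$. Thus for admissible $E$,

$$Ex=0\quad\text{if and only if}\quad u^*E=0. \tag{5}$$

Since one of $\pm e_ie_j^T$ is always admissible, (5) implies that no entry of $x$ or $u$ vanishes. Write

$$\mathrm iu_i=y_i|u_i|\exp(\mathrm is_i),\qquad x_j=z_j|x_j|\exp(\mathrm it_j)$$

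with signs $y_i,z_j$ and $s_i,t_j\in[0,\pi)$. Then $\operatorname{Re}\bar u_ix_j=y_iz_j|u_i||x_j|\sin(s_i-t_j)$, and (4) yields (3), except that the $s_i$ and the $t_j$ need not be distinct.

Fix a value $\tau$ and put $I=\{i;\ s_i=\tau\}$, $J=\{j;\ t_j=\tau\}$. If $I$ or $J$ is empty, the equal numbers may simply be spread out near $\tau$. If $|I|=|J|=1$, nothing is needed. So let $I\times J$ have at least two elements. Call $(i,j)\in I\times J$ *raisable* if $y_iz_je_ie_j^T$ is admissible, and *lowerable* if $-y_iz_je_ie_j^T$ is admissible. Each position has at least one of these properties.

If $(i,j)$ were raisable and $(i,l)$ lowerable with $l\ne j$, then

$$E=y_ie_i\left(z_je_j/|x_j|-z_le_l/|x_l|\right)^T$$

would be admissible with $Ex=0$ and $u^*E\neq0$, contrary to (5). The same holds for two positions in one column. It follows that either no position of $I\times J$ is raisable, or none is lowerable. In the first case we replace the $s_i$, $i\in I$, by distinct numbers slightly above $\tau$, and the $t_j$, $j\in J$, by distinct numbers slightly below $\tau$. In the second case we do the opposite. This preserves (3), and after treating each $\tau$ we see that $A$ is a staircase matrix.

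In the general case, widen every interval by a small $\eta>0$ on both sides and apply what has been proved. Then let $\eta\to0$ along a sequence on which the minimizers converge and have the same pattern (3). ∎

**Theorem 1** *Let $\Lambda\subset\mathbb C$ be the set of all eigenvalues of matrices in $A^I$. Then each boundary point of $\Lambda$ is an eigenvalue of a staircase matrix. In particular, $A^I$ is Hurwitz (Schur) stable if and only if all its staircase matrices are Hurwitz (Schur) stable.*

*Proof.* The set $\Lambda$ is compact, so a boundary point $\lambda$ is an eigenvalue of some $A\in A^I$. Take $\lambda_k\notin\Lambda$ with $\lambda_k\to\lambda$. The Proposition gives staircase matrices $A_k$ with

$$\sigma_{\min}(\lambda_kI-A_k)\le\sigma_{\min}(\lambda_kI-A)\le|\lambda_k-\lambda|,$$

and any limit point of the $A_k$ has the eigenvalue $\lambda$. The last assertion follows because a point of $\Lambda$ of largest real part, or of largest modulus, is a boundary point. ∎

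To state that this cannot be improved, call $\mathcal T\subseteq[0,1]^{n\times n}$ a *test set* if every $n\times n$ interval matrix is stable as soon as the matrices with entries $\underline A_{ij}+\Theta_{ij}(\overline A_{ij}-\underline A_{ij})$, $\Theta\in\mathcal T$, are stable. Theorem 1 provides a test set consisting of at most $(4n)^{2n}$ faces of the cube, of dimension at most $n$.

**Theorem 2** *Let $n\ge8$. There is a real $n\times n$ interval matrix which contains exactly one unstable matrix, and exactly $n$ entries of that matrix lie strictly inside their intervals. Moreover, every test set contains the relative interiors of at least $(n-5)!$ different $n$-dimensional faces of the cube.*

*Proof.* We construct a matrix at which the largest real part of an eigenvalue has a nondegenerate local maximum with respect to $n$ entries.

*Step 1: a planar configuration.* Indices from $\{1,\dots,5\}$ are taken cyclically. Put

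$$(c_1,\dots,c_5)=(-6,1,-6,1,2),\qquad \xi_1=\xi_2=\binom10,\quad \xi_3=\xi_4=\binom01,\quad \xi_5=\binom11,$$

and let $M_j=c_j\xi_j\xi_{j+1}^T$ and $M=\sum_{j\le5}M_j$. Write $\langle B,M\rangle=\operatorname{tr}B^TM$. Then:

(a) $M+M^T$ is negative definite and $\kappa:=\frac12(M_{21}-M_{12})>0$;

(b) if $B$ is a real $2\times2$ matrix and $\langle B,M_j\rangle$ does not depend on $j$, then $B=0$.

Indeed, $M=\begin{pmatrix}-4&1\\3&-5\end{pmatrix}$, which gives (a). If $\langle B,M_j\rangle=\beta$ for $j\le4$, then $B_{11}=B_{22}=-\beta/6$, $B_{12}=\beta$ and $B_{21}=7\beta/6$. Hence $\langle B,M_5\rangle=2\beta$, which gives (b). Both properties persist under small perturbations, so we move $\xi_1,\dots,\xi_5$ slightly to make them pairwise nonparallel.

Let $R$ be the positive definite square root of $-(M+M^T)/(n-5)$. For $j\ge6$ put $\xi_j=R(\cos\theta_j,\sin\theta_j)^T$, where $\theta_6,\dots,\theta_n$ are the numbers $\theta+\pi k/(n-5)$, $k=1,\dots,n-5$, in any order. Choose $\theta$ so that no two of $\xi_1,\dots,\xi_n$ are parallel. We have $\sum_{j\ge6}\xi_j\xi_j^T=-\frac12(M+M^T)$.

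Let $\Xi$ be the $n\times2$ matrix with rows $\xi_j^T$. Let $Q$ be the $n\times n$ matrix whose only nonzero entries are $Q_{j,j+1}=c_j$ for $j\le5$ and $Q_{jj}=1$ for $j\ge6$. Then

$$\Xi^TQ^T\Xi=\kappa J,\qquad\text{where } J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}. \tag{6}$$

*Step 2: a subspace.* We claim that $U=\{p\in\mathbb R^n;\ \Xi^TQp=\Xi^TQ^Tp=0\}$ has these properties:

(c) $p^TQp>0$ for each nonzero $p\in U$;

(d) if $D$ is real diagonal and $p^TD\Xi=0$ for all $p\in U$, then $D=0$.

The leading $4\times4$ block of $Q+Q^T$ is nonsingular, and its quadratic form vanishes on the span of $e_1,e_3$. So it has two eigenvalues of each sign. The leading $5\times5$ block has determinant $2c_1\cdots c_5>0$. Hence $Q+Q^T$ has $n-2$ positive eigenvalues. If $p\in U$ and $p^TQp\le0$, then by (6) the form of $Q+Q^T$ is nonpositive on the span of $p$ and the columns of $\Xi$. This span must therefore have dimension two, so $p=\Xi a$ for some $a\in\mathbb R^2$. Now $0=\Xi^TQ^Tp=\kappa Ja$ gives $p=0$, proving (c).

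The hypothesis of (d) means that $D\Xi=Q\Xi B_1+Q^T\Xi B_2$ for some real $2\times2$ matrices $B_1,B_2$. The rows $j\ge6$ show that $B_1+B_2$ has $n-5\ge3$ pairwise nonparallel left eigenvectors. Hence $B_1+B_2=\alpha I$. For $j\le5$, the $j$-th row reads

$$D_{jj}\xi_j^T=c_j\xi_{j+1}^TB_1+c_{j-1}\xi_{j-1}^TB_2.$$

Put $B=(B_1J)^T$ and $\beta=\alpha-\operatorname{tr}B_1$. The identity $B_1J+JB_1^T=(\operatorname{tr}B_1)J$ gives $B_2J=\beta J-B$. Multiplying the row by $J\xi_j$, we obtain

$$0=\langle B,M_j\rangle-\langle B,M_{j-1}\rangle+\beta\langle J,M_{j-1}\rangle .$$

Summation over $j$ gives $\beta=0$, because $\langle J,M\rangle=-2\kappa\neq0$. Then (b) gives $B=0$. Thus $B_1=0$, $\alpha=0$, $B_2=0$ and $D=0$, proving (d).

*Step 3: the matrix.* Put $x=\Xi(1,\mathrm i)^T$ and $w^T=x^*Q^T/(2\mathrm i\kappa)$. By (6), $w^Tx=1$ and $w^T\bar x=0$. Let the columns of $P$ be a basis of $U$. By (c), the matrix $H=P^TQ^TP$ has a positive definite symmetric part, and therefore so does $H^{-1}$. By the definition of $U$, the matrices

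$$xw^T,\qquad \bar x\bar w^T,\qquad \Pi_1=PH^{-1}P^TQ^T,\qquad \Pi_2=I-xw^T-\bar x\bar w^T-\Pi_1$$

are mutually annihilating projections. For $a>0$ define the real matrix

$$A_0=\mathrm ixw^T-\mathrm i\bar x\bar w^T-a\Pi_1-a^{-1}\Pi_2 .$$

Its eigenvalues $\pm\mathrm i$ are simple, and its other eigenvalues are negative. The eigenvalue of $A_0+E$ near $\mathrm i$ is analytic in $E$ and has the expansion [9, Chapter II]

$$\lambda(E)=\mathrm i+w^TEx+w^TE\left(\frac{\bar x\bar w^T}{2\mathrm i}+\frac{\Pi_1}{\mathrm i+a}+\frac{\Pi_2}{\mathrm i+a^{-1}}\right)Ex+O(\|E\|^3).$$

Let first $E=DQ$ with $D$ real diagonal. These are exactly the matrices supported on the $n$ nonzero positions of $Q$. The linear term $x^*Q^TDQx/(2\mathrm i\kappa)$ is purely imaginary. So is the first quadratic term, which equals $|w^TE\bar x|^2/(2\mathrm i)$. As $a\to0$, the third quadratic term tends to zero, while the second tends to

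$$-\frac1{2\kappa}\,\ell^*H^{-1}\ell,\qquad\text{where } \ell=P^T(Q^TDQ)x .$$

For $D\ne0$ the matrix $Q^TDQ$ is diagonal and nonzero, so $\ell\ne0$ by (d). We can therefore fix $a$ so small that the quadratic part of $\operatorname{Re}\lambda(DQ)$ is negative definite in $D$.

Next let $Q_{ij}=0$, and let $Q_{ik}$ be the nonzero entry of the $i$-th row. The derivative of $\operatorname{Re}\lambda$ at $E=0$ with respect to $E_{ij}$ is

$$g_{ij}=\operatorname{Re}w_ix_j=\frac{Q_{ik}}{2\kappa}\det(\xi_k,\xi_j)\neq0 .$$

Enclose each entry of $A_0$ in an interval of length $\varepsilon$, as follows. If $Q_{ij}\ne0$, the entry is an interior point of its interval, in any prescribed relative position. If $Q_{ij}=0$, it is the upper endpoint for $g_{ij}>0$ and the lower endpoint for $g_{ij}<0$. Write a member of this interval matrix as $A_0+E+F$, with $E$ supported on the nonzero positions of $Q$ and $F$ on the others. For some constants $c,C>0$,

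$$\operatorname{Re}\lambda(E+F)\le-c\|E\|^2-c\|F\|+C\left(\|E\|^3+\|E\|\|F\|+\|F\|^2\right).$$

For small $\varepsilon$ this is negative unless $E=F=0$. The conjugate eigenvalue has the same real part, and the remaining ones stay in the open left half-plane. Hence $A_0$ is the only unstable member.

Since the interior positions were arbitrary, every test set contains the relative interior of the $n$-dimensional face determined by $Q$ and the signs of the $g_{ij}$. For distinct $i,j\ge6$, the sign of $g_{ij}$ is that of $\theta_j-\theta_i$. So the $(n-5)!$ orderings of the $\theta_j$ give different faces. ∎

We now turn to what can happen inside one face. Consider a system

$$l_k\le t_k\le u_k\quad(k=1,\dots,d),\qquad \sum_k a_{rk}t_k=b_r\quad(r=1,\dots,m),\qquad t_it_j=t_k\quad((i,j,k)\in\mathcal E), \tag{7}$$

with rational data and $0<l_k\le u_k$. Let $Z$ be its set of real solutions.

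**Theorem 3** *From (7) one can construct in polynomial time a rational interval matrix $A^I$, with at most one nondegenerate interval in each row and column, whose unstable members are in one-to-one correspondence with the points $t\in Z$. Each entry of the matrix corresponding to $t$ is an affine function, with rational coefficients, of some $t_k$ or $1/t_k$, and each $t_k$ is such a function of some entry. The same statement holds for Schur instability.*

We shall prove it together with the following consequence.

**Theorem 4** *Checking Hurwitz stability of a rational interval matrix, i.e., weak solvability of (1), is $\forall\mathbb R$-complete, and so is checking Schur stability. This remains true if each row and column has at most one nondegenerate interval.*

*Proof of Theorems 3 and 4.* Let $\rho$ run through $\{1,\dots,d\}\cup\mathcal E$. Consider complex vectors $q$ with one component $q_0$ and a pair of components $(v_\rho,w_\rho)$ for each $\rho$. Let $F$ be the block diagonal matrix with a zero $1\times1$ block for $q_0$ and the blocks

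$$\begin{pmatrix}\delta_\rho&-1\\-1&\delta'_\rho\end{pmatrix},\qquad \delta_\rho\in[l_p,u_p],\quad \delta'_\rho\in[1/u_p,1/l_p].$$

Here $p=p(\rho)$ equals $k$ for $\rho=k$ and equals $i$ for $\rho=(i,j,k)$. For $t\in Z$, let $\delta(t)$ denote the choice $\delta_\rho=t_{p(\rho)}$, $\delta'_\rho=1/t_{p(\rho)}$. For real $\nu$, write the equations

$$\begin{aligned}&v_k=q_0&&(k=1,\dots,d),\\ &\textstyle\sum_ka_{rk}w_k=b_rq_0&&(r=1,\dots,m),\\ &v_e=q_0+\mathrm i\nu w_j,\quad w_e=w_i+\mathrm i\nu w_k&&(e=(i,j,k)\in\mathcal E)\end{aligned}$$

in the form $(L_0+\mathrm i\nu L_1)q=0$ with rational matrices $L_0,L_1$. For real $\mu,\nu$ consider the system

$$(\mu I+F)q=0,\qquad (L_0+\mathrm i\nu L_1)q=0. \tag{8}$$

*Claim. If (8) has a nonzero solution, then $\mu=0$. For $\mu=0$ and $\nu=\pm1$, it has a nonzero solution if and only if the parameters equal $\delta(t)$ for some $t\in Z$.*

The first row of each block gives $w_\rho=(\mu+\delta_\rho)v_\rho$. If $q_0=0$, we get successively $v_k=0$, $w_k=0$, $v_e=0$ and $w_e=0$. So for a nonzero solution we may assume $q_0=1$, and the first row of (8) gives $\mu=0$.

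Now let $\nu=\pm1$ and put $t_k=\delta_k$. Then $w_k=t_k$, so $t$ satisfies the bounds and the linear equations of (7). The relation $w_e=\delta_ev_e$ reads

$$t_i+\mathrm i\nu t_k=\delta_e(1+\mathrm i\nu t_j),$$

which means $\delta_e=t_i$ and $t_k=t_it_j$. As no $v_\rho$ vanishes, the second row of each block gives $\delta'_\rho=1/\delta_\rho$. Conversely, for $t\in Z$ these formulas define a solution of (8). This proves the Claim.

Define

$$S=\begin{pmatrix}F&L_0^T\\L_0&0\end{pmatrix},\qquad G=\begin{pmatrix}0&-L_1^T\\L_1&0\end{pmatrix},\qquad C=\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$

Choose an integer $\gamma>0$ such that $\gamma^2$ exceeds all absolute row sums of $S$ for all values of the parameters. The parameters occur only on the diagonal of $S$, each of them once.

For Hurwitz stability, let $A^I$ consist of the matrices

$$A=\begin{pmatrix}0&I\\-\gamma^2I-S&-C-G/\gamma\end{pmatrix}.$$

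A number $\lambda$ is an eigenvalue of $A$ if and only if

$$\left(\lambda^2I+\lambda(C+G/\gamma)+\gamma^2I+S\right)h=0 \tag{9}$$

for some unit vector $h$. Since $\gamma^2I+S$ is positive definite, $\lambda\ne0$. Multiplying (9) by $h^*/\lambda$ and taking real parts, we get

$$\operatorname{Re}\lambda\left(1+\frac{\gamma^2+h^*Sh}{|\lambda|^2}\right)=-h^*Ch .$$

Thus $\operatorname{Re}\lambda\le0$, with equality exactly when $h$ has the form $(q,0)$. For such an $h$ and $\lambda=\mathrm i\gamma\nu$, equation (9) is the system (8) with $\mu=\gamma^2(1-\nu^2)$. By the Claim, $A$ is unstable if and only if its parameters equal $\delta(t)$ for some $t\in Z$.

For Schur stability, consider instead

$$T(z)=(z^2+1)I+(z^2-1)\left(C+\frac G{2\gamma^2}\right)+\frac z{\gamma^2}S .$$

Let $T(z)h=0$ with $\|h\|=1$. Then $z\ne\pm1$, because $\|S\|<\gamma^2$. Put $\beta=h^*Sh/(2\gamma^2)\in(-1,1)$. Dividing $h^*T(z)h=0$ by $z^2-1$ and taking real parts gives

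$$\frac{|z|^2-1}2\left(\frac{1+\beta}{|z-1|^2}+\frac{1-\beta}{|z+1|^2}\right)=-h^*Ch .$$

So $|z|\le1$, with equality exactly when $h=(q,0)$. For such an $h$ and $z=\exp(\mathrm i\varphi)$, the equation $T(z)h=0$ is (8) with $\mu=2\gamma^2\cos\varphi$ and $\nu=\sin\varphi$.

The matrix $W=I+C+G/(2\gamma^2)$ is nonsingular, and the zeros of $\det T$ are the eigenvalues of $B_1B_2$, where

$$B_1=\begin{pmatrix}W^{-1}&0\\0&I\end{pmatrix},\qquad B_2=\begin{pmatrix}-S/\gamma^2&W-2I\\I&0\end{pmatrix}.$$

The matrices $\begin{pmatrix}0&B_1\\B_2&0\end{pmatrix}$ form an interval matrix of the required kind, and their eigenvalues are the square roots of the eigenvalues of $B_1B_2$. The Claim now completes the proof of Theorem 3.

Instability of $A^I$ belongs to $\exists\mathbb R$, since it asserts the existence of $A\in A^I$, $\lambda$ and $x\neq0$ with $Ax=\lambda x$ and $\operatorname{Re}\lambda\ge0$ (or $|\lambda|\ge1$). By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $t_i=1$, $t_i+t_j=t_k$ and $t_it_j=1$ has a solution with all unknowns in $[\frac12,2]$. After adding one unknown fixed at $1$, this is a system (7). So Theorem 4 follows from Theorem 3. ∎

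Theorem 3 also has consequences that need no complexity assumption. Let $V$ be a compact set defined by finitely many inequalities $f\ge0$, where the $f$ are rational polynomials. Translate $V$ by a rational vector into the open positive orthant, and introduce unknowns for the monomials and for the values $1+f$. This gives a system (7). Hence *every such $V$ is homeomorphic to the set of unstable members of a rational interval matrix*. Taking a single point for $V$, we see that *for each real algebraic number $\theta$, some rational interval matrix has exactly one unstable member, whose entries generate the field $\mathbb Q(\theta)$*.

Theorem 1 leads to the following procedure.

**Algorithm** (for checking weak solvability of (1)).

1. List the patterns (3) with $s_i,t_j\in\{1,\dots,2n\}$.

2. For each pattern, decide whether $\det(\lambda I-A)=0$ and $\operatorname{Re}\lambda\ge0$ hold for some $\lambda$ and some matrix $A$ of that pattern. This is an existential sentence in at most $n+2$ real unknowns, with $O(n)$ polynomials of degree at most $n$.

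3. If the answer is positive for some pattern, terminate: (1) is not weakly solvable.

4. Otherwise $A^I$ is stable and (1) is weakly solvable.

If step 2 uses Renegar's method [15], the time for rational data is $2^{O(n\log n)}$ times a polynomial in the input length.

## 3 Concluding remarks

We close with the relation to earlier work and with some limitations.

1. Once the rows and columns are sorted and the signs are taken into account, (3) is the form of [17, Theorem 2], with the free entries moreover lying in different rows. If $s_i<t_j$ for all $i,j$, then (3) gives the vertex matrices by which Rohn [16] characterizes regularity. He also shows that a singular member can be chosen with a single entry off the endpoints. Theorem 2 shows how far stability is from this.

2. For general polytopes of $n\times n$ matrices, $n\ge3$, Cobb and DeMarco [7] determined the required dimension of faces to be $2n-4$. For interval matrices, the upper bound $n$ by itself also follows from edge theorems for polynomial matrices [11], [19], which leave at least $2^{n^2-n}$ faces to be examined. What Theorem 1 adds is the pattern of the endpoints. The rank-one condition (4) is familiar from structured pseudospectra [8]. As to lower bounds, edges were excluded in [5], and isolated unstable points are known for polynomials depending multilinearly on parameters [2]. We have not determined the exact dimension for $n\le7$.

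3. Regularity of an interval matrix is co-NP-complete [14], and Theorem 4 sharpens the co-NP-hardness of stability due to Nemirovskii [13]. The proof of Theorem 3 uses the classical energy identity for damped gyroscopic systems. It also uses the idea of expressing a product by parallelism in the plane, as in the von Staudt constructions behind Mnëv's universality theorem [12]. In the Hurwitz construction no member has an eigenvalue with positive real part. We make no claim about the complexity of detecting such an eigenvalue.

4. Strong solvability of (1) is decided by $2^{O(n)}$ vertex matrices [3], and it is stronger than weak solvability already for $n=2$. The matrices $A_k=\begin{pmatrix}0&1\\-k&-1\end{pmatrix}$, $k\in[1,9]$, are all stable. A common solution $X$ of (2) would also serve for $A_1^{-1}$, and hence for $A_9+3A_1^{-1}$, whose determinant is negative.

5. A matrix $B$ is *D-stable* [4] if $DB$ is stable for each positive diagonal $D$. The method of Theorem 3 shows that recognizing rational D-stable matrices is $\forall\mathbb R$-complete as well. Membership is clear. For hardness, replace the bounds in (7) by equations such as $t_k-l_k=\alpha^2-2\alpha\beta+\beta^2$ in new positive unknowns. It then suffices to treat linear and product equations in positive unknowns.

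   Put $t_0=1$ and add the triples $(k,0,k)$ to $\mathcal E$. Take pairs $(v_\rho,w_\rho)$ for $\rho=0$, for $\rho=k$ and $\rho=k'$ ($k=1,\dots,d$), and for $\rho=e\in\mathcal E$. Write the equations
   $$v_k=v_0,\quad v_{k'}=w_0,\quad \textstyle\sum_ka_{rk}w_k=b_rw_0,\quad v_e=v_0+w_j,\quad w_e=w_i+w_{k'}\quad(e=(i,j,k))$$
   as $Lq=0$. Let $B=\begin{pmatrix}G_0&-L^T\\L&-I\end{pmatrix}$ with $G_0=\operatorname{diag}(J,\dots,J)$.

   Taking real parts in $h^*Bh=\lambda h^*D^{-1}h$ shows that $DB$ is unstable exactly when it has an eigenvector $(q,0)$ with a purely imaginary eigenvalue. This eigenvalue is nonzero, since $G_0$ is nonsingular. So $B$ fails to be D-stable if and only if some $q\ne0$ satisfies $Lq=0$ and $w_\rho=\mathrm i\delta_\rho v_\rho$ with all $\delta_\rho>0$. As before, we may assume $v_0=1$. Write $w_0=\mathrm i\varepsilon$, $w_k=\mathrm i\varepsilon t_k$ and $w_{k'}=-\varepsilon^2s_k$, where $\varepsilon,t_k,s_k$ are arbitrary positive numbers. The condition on the pair $e$ then says exactly that $s_k=t_it_j$, and the added triples give $s_k=t_k$. Hence such a $q$ exists if and only if the equations have a positive solution.

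## References

[1] M. Abrahamsen, A. Adamaszek, T. Miltzow, *The Art Gallery Problem is $\exists\mathbb R$-complete,* J. ACM 69 (2022), Article 4

[2] J. Ackermann, H. Z. Hu, D. Kaesbauer, *Robustness Analysis: A Case Study,* IEEE Trans. Automat. Control 35 (1990), 352–356

[3] T. Alamo, R. Tempo, D. R. Ramírez, E. F. Camacho, *A New Vertex Result for Robustness Problems with Interval Matrix Uncertainty,* Systems Control Lett. 57 (2008), 474–481

[4] K. J. Arrow, M. McManus, *A Note on Dynamic Stability,* Econometrica 26 (1958), 448–454

[5] B. R. Barmish, M. Fu, S. Saleh, *Stability of a Polytope of Matrices: Counterexamples,* IEEE Trans. Automat. Control 33 (1988), 569–572

[6] B. R. Barmish, C. V. Hollot, *Counter-example to a Recent Result on the Stability of Interval Matrices by S. Bialas,* Internat. J. Control 39 (1984), 1103–1104

[7] J. D. Cobb, C. L. DeMarco, *The Minimal Dimension of Stable Faces Required to Guarantee Stability of a Matrix Polytope,* IEEE Trans. Automat. Control 34 (1989), 990–992

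[8] N. Guglielmi, C. Lubich, *Low-rank Dynamics for Computing Extremal Points of Real Pseudospectra,* SIAM J. Matrix Anal. Appl. 34 (2013), 40–66

[9] T. Kato, *Perturbation Theory for Linear Operators,* Springer–Verlag, Berlin 1966

[10] V. L. Kharitonov, *Asymptotic Stability of an Equilibrium Position of a Family of Systems of Linear Differential Equations,* Differ. Uravn. 14 (1978), 2086–2088

[11] H. Kokame, T. Mori, *A Kharitonov-like Theorem for Interval Polynomial Matrices,* Systems Control Lett. 16 (1991), 107–116

[12] N. E. Mnëv, *The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties,* in: Topology and Geometry – Rohlin Seminar, Lect. Notes Math. 1346, Springer–Verlag, Berlin 1988, 527–543

[13] A. Nemirovskii, *Several NP-hard Problems Arising in Robust Stability Analysis,* Math. Control Signals Systems 6 (1993), 99–105

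[14] S. Poljak, J. Rohn, *Checking Robust Nonsingularity is NP-hard,* Math. Control Signals Systems 6 (1993), 1–9

[15] J. Renegar, *On the Computational Complexity and Geometry of the First-order Theory of the Reals, Part I,* J. Symbolic Comput. 13 (1992), 255–299

[16] J. Rohn, *Systems of Linear Interval Equations,* Linear Algebra Appl. 126 (1989), 39–78

[17] J. Rohn, J. Kreslová, *Linear Interval Inequalities,* Linear and Multilinear Algebra 38 (1994), 79–82

[18] M. Schaefer, J. Cardinal, T. Miltzow, *The Existential Theory of the Reals as a Complexity Class: A Compendium,* arXiv:2407.18006

[19] L. Wang, Z. Wang, L. Zhang, W. Yu, *Edge Theorem for Multivariable Systems,* preprint, 2002.
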